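# On Single-Bit Rewards in General Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Catt, Hutter and Veness proved that single-bit rewards reproduce the value function exactly when neither the environment nor the policy depends on past rewards. They showed that exactness fails in general and left approximation open. We remove both hypotheses and determine the optimal error. For every history-based environment and every policy, one bit per step preserves the value function, and the whole conditional distribution of the return, with root-mean-square error $O((1-\gamma)^{1/3})$ on the normalised scale. This order is optimal already for three reward values. More generally, if values lie within $\sigma$ of being independent of past rewards, the minimax $L^p$ error has order $\min\{\sigma,(1-\gamma)^{1/\max(p,3)}\}$. The exact theorem is the case $\sigma=0$. We also treat unknown environments, and find the optimal rates when binary values may be rescaled.

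**Keywords:** reward binarisation, general reinforcement learning, value function, return distribution, Bayes, martingales

## 1. Introduction

A reward both pays an agent and informs it. Replacing a reward $r$ by a coin of bias $r$ preserves the expected payment, a fact used in bandit algorithms [AG12] and in success conditioning [Rus26]. It need not preserve the information. This matters for methods that predict or condition on returns [VBH+15, CLR+21], where small reward alphabets are especially attractive.

The closest earlier work is [CHV22]. Its main result, Theorem 7, represents the value function exactly with binary rewards, provided that the environment and the policy both ignore past rewards. This excludes any agent that learns from its rewards. Theorem 4 of the same paper rules out exact representation in general, and the remark following it raises the possibility of approximate representation. We settle that question, with the results shown in Table 1.

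| Environments and policies | Quantity preserved | Optimal $L^2$ error | Result |
|---|---|---|---|
| Both ignore past rewards | Value | $0$ | [CHV22] |
| Reward defect at most $\sigma$ | Value | $\Theta(\min\{\sigma,T^{-1/3}\})$ | Corollary 6 |
| All | Value and return distribution | $\Theta(T^{-1/3})$ | Theorems 4, 5 |
| All | The same, after rescaling | $\Theta(\sqrt{\ln\ln T/T})$ | Theorem 9 |

Table 1: Single-bit binarisation with effective horizon $T\approx 1/(1-\gamma)$.

Our binariser spends most of its bits on payment and the rest on reporting changes in the predicted return. It draws on sigma-delta quantisation [DD03], event-triggered coding [AB02, GK19], zooming quantisers [KPRS18], and the principle that a bounded martingale has few large changes to communicate [Aar05]. In particular, Guo and Kostina [GK19] found the optimal causal code for a Wiener process. Here the signal is an arbitrary posterior distribution, every transmitted bit counts as reward, and the receiver's actions can change the signal. We handle this feedback by randomised rounding and a fixed point, as in [KF04, FTC15]. One-bit feedback has also been studied for bandit regret [VSS20] and for policy comparison from independent trials [Sha26]. Those works do not address history-dependent value functions.

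We then consider Bayesian agents, and show that one binariser attains the same rate asymptotically over any countable classes of environments and policies. The longer proofs are in the appendix.

## 2. Background

**Setup.** We work in general reinforcement learning [Hut05]. The sets $\mathcal A$, $\mathcal O$, $\mathcal R$ of actions, observations and rewards are finite, with $|\mathcal O|\ge2$ and $\{0,1\}\subsetneq\mathcal R\subset[0,1]$. A history is $h_{1:t}=a_1o_1r_1\dots a_to_tr_t$. An environment is a probability kernel $\mu(o_tr_t\mid h_{<t}a_t)$.

**Returns.** Fix $\gamma\in[15/16,1)$ and put $T=\lfloor1/(1-\gamma)\rfloor$. Then
$$\frac1{2T}\le1-\gamma\le\frac1T,\qquad \frac14\le\gamma^T\le e^{-1/2}.\tag{1}$$
The normalised return after time $t$ is $G_t=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}r_{t+i}\in[0,1]$.

**Measuring Error.** For a process $(X_t)$ and $1\le p<\infty$, let
$$\|X\|_p=\sup_{s\ge0}\Big(\frac1T\sum_{t=s}^{s+T-1}\mathbb E|X_t|^p\Big)^{1/p}.$$
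This norm is nondecreasing in $p$ and controls every window of one effective horizon, including the first. Distributions are compared in the Wasserstein distance $\mathsf W(\nu,\nu')=\sup_\varphi\int\varphi\,d(\nu-\nu')$, where $\varphi$ ranges over 1-Lipschitz functions. Positive constants $c,C,T_0$ are absolute, and $c_p,C_p$ depend only on $p$.

**Bayesian Reinforcement Learning.** Positive prior weights on a countable class $\mathcal M$ define the mixture environment $\xi=\sum_\mu w(\mu)\mu$. We use the merging theorem [BD62]: if $\mathbb P'\ll\mathbb P$ are laws of a sequence of finite-valued variables, then the total variation distance between their conditional laws given the first $t$ terms tends to zero $\mathbb P'$-almost surely.

## 3. Binary Reward Formulation

**Definition 1 (Binariser)** *A binariser is a kernel $\beta(b_t\mid h_{1:t},b_{<t})$ on $\{0,1\}$. The binarised history is $\langle h_{1:t}\rangle=a_1o_1b_1\dots a_to_tb_t$. A policy is any kernel $\pi(a_t\mid h_{<t},b_{<t})$.*

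A binariser adds no time steps and changes no observations. It may use private randomness, since summing that out gives a kernel of this form.

Let $\mathcal F_t\supseteq\overline{\mathcal F}_t\supseteq\mathcal F^0_t$ be generated by $(h_{1:t},b_{1:t})$, by $\langle h_{1:t}\rangle$, and by $a_1o_1\dots a_to_t$, respectively. Let $\overline G_t$ be the return computed from the bits. Define
$$V_t=\mathbb E[G_t\mid\mathcal F_t],\qquad \overline V_t=\mathbb E[\overline G_t\mid\overline{\mathcal F}_t],\qquad W_t=\mathsf W\big(\mathrm{Law}(G_t\mid\mathcal F_t),\mathrm{Law}(\overline G_t\mid\overline{\mathcal F}_t)\big).$$
Note that $|V_t-\overline V_t|\le W_t$.

Thus $V_t$ is the true value of the interaction. If $\pi$ ignores the bits, it is the usual normalised value $V^\pi_\mu(h_{1:t})$. If $\pi$ reads only the binarised history, then $\overline V_t=V^\pi_{\overline\mu}(\langle h_{1:t}\rangle)$, where $\overline\mu$ is the binary environment formed by composing $\mu$ with $\beta$. The policies in [CHV22, Theorem 7] satisfy both conditions.

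*Bernoulli rounding* is the binariser that outputs 1 with probability $r_t$ (compare [CHV22, Definition 1]).

**Definition 2 (Reward defect)** *Let $X_t=V_t-\mathbb E[V_t\mid\mathcal F_t^0]$, computed under Bernoulli rounding. The reward defect is $\sigma_p(\mu,\pi)=\|X\|_p$.*

The defect is zero whenever $\mu$ and $\pi$ depend on the past only through actions and observations.

**Lemma 3** *Bernoulli rounding satisfies $\|V-\overline V\|_p\le2\sigma_p(\mu,\pi)$.*

**Proof** For $i>t$ we have $\mathbb E[b_i\mid\mathcal F_t]=\mathbb E[r_i\mid\mathcal F_t]$, so $\overline V_t=\mathbb E[V_t\mid\overline{\mathcal F}_t]$. Hence $V_t-\overline V_t=X_t-\mathbb E[X_t\mid\overline{\mathcal F}_t]$, and conditional expectation contracts $L^p$. ■

In general Bernoulli rounding has constant error. Suppose a uniform three-valued first reward selects the payment rate from step $T+1$ onwards, while the intervening rewards are zero and observations are constant. Then one bit must distinguish three values for an entire horizon.

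## 4. Value Function Results

Write $\rho_p=T^{-1/\max(p,3)}$.

### 4.1 Limits of approximate representation

We first quantify the impossibility result of [CHV22]. The bound applies even to binarisers that know the environment and have unlimited memory.

**Theorem 4** *Let $p\ge1$, $\sigma\ge0$ and $T\ge T_0$. There is an environment $\mu$ such that, for a constant policy $\pi$, we have $\sigma_p(\mu,\pi)\le\sigma$, and every binariser satisfies*
$$\|V-\overline V\|_p\ge c_p\min\{\sigma,\rho_p\}.$$

Proof idea: We let the value follow a hidden random walk while all rewards are zero. Sending many ones inflates the binary value, and sending few leaves the walk untracked. See Appendix A.1.

### 4.2 Possibility of approximate representation

Our main result attains this order with no assumption on the environment or policy.

**Theorem 5** *For every $\mu$ and $\pi$ there is a binariser such that:*

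*(a) for every history and every outcome of its randomisation, $|G_t-\overline G_t|\le CT^{-1/3}$ for all $t$;*

*(b) for all $p\in[1,\infty)$ simultaneously, $\ \|V-\overline V\|_p\le\|W\|_p\le C_p\rho_p$.*

*The same holds if both returns are truncated at a finite horizon.*

Proof sketch: We track the square roots of the posterior probabilities that the return lies in each dyadic interval. Entropy bounds their quadratic variation, so accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ message bits per horizon. These bits disturb the return by $O(\varepsilon^{-2}/T)$, and we take $\varepsilon\approx T^{-1/3}$. See Appendix A.2.

Lemma 3 and Theorems 4 and 5 together give the minimax error.

**Corollary 6** *For $T\ge T_0$, $p\ge1$ and $\sigma\ge0$,*
$$c_p\min\{\sigma,\rho_p\}\le\sup_{\sigma_p(\mu,\pi)\le\sigma}\ \inf_\beta\|V-\overline V\|_p\le C_p\min\{\sigma,\rho_p\}.$$

At $\sigma=0$ this recovers the exact representation of [CHV22, Theorem 7] on all histories of positive probability.

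In [CHV22, Corollary 8], exact representation also transfers optimal policies. That consequence has no approximate analogue in general.

**Proposition 7** *If $|\mathcal A|\ge3$, there is a finite POMDP with optimal value at least $1/3$ in which, for every binariser, every policy reading only the binarised history has $V_0\le3/T$.*

**Proof** Draw each reward uniformly from three values that include 0 and 1, and keep the observation constant. The next action must name that reward, or else all subsequent rewards are zero. A policy that sees the rewards never fails. Given $\mathcal F_{t-1}$ and $a_t$, a policy that sees only $b_t$ chooses between two action distributions, so it names $r_t$ with probability at most $2/3$. Its value is at most $(1-\gamma)\sum_{t\ge0}(2/3)^t\le 3/T$. ■

The example also shows that the inclusion of POMDPs in [CHV22, Proposition 9] needs a proviso, for instance that rewards carry no additional information about the hidden state.

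## 5. The Bayesian Case

The binariser in Theorem 5 depends on $(\mu,\pi)$. In the long run a prior can replace this knowledge.

**Theorem 8** *Let $\mathcal M$ and $\Pi$ be countable classes of environments and policies, with positive priors. There is a single binariser satisfying Theorem 5(a) such that, for every true pair $(\mu,\pi)\in\mathcal M\times\Pi$ and every $p\ge1$,*
$$\limsup_{s\to\infty}\Big(\frac1T\sum_{t=s}^{s+T-1}\mathbb E\,W_t^p\Big)^{1/p}\le C_p\rho_p.$$
*The bound also holds when $\mathrm{Law}(\overline G_t\mid\overline{\mathcal F}_t)$ is replaced by the prediction of the Bayesian mixture.*

Proof idea: Binarise the mixture and apply merging. See Appendix A.3.

The constant is independent of the classes and priors. A Bayesian observer of the binarised history therefore learns, to this accuracy, the true return distribution given the *unbinarised* history.

## 6. Binary Reward (Rescaled Values)

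The cube root arises because ones cannot be sent freely while the true rewards are zero. Reserving part of the reward range improves the rate. Put
$$\rho'_p=T^{-1/\max(p,2)}\quad(p\ne2),\qquad \rho'_2=\sqrt{\ln\ln T/T}.$$

**Theorem 9** *(a) For every $\mu$ and $\pi$ there is a binariser with $|G_t-(3\overline G_t-1)|\le C/T$ always, such that for all $p\ge1$*
$$\big\|\mathsf W\big(\mathrm{Law}(G_t\mid\mathcal F_t),\mathrm{Law}(3\overline G_t-1\mid\overline{\mathcal F}_t)\big)\big\|_p\le C_p\rho'_p.$$

*(b) For $p\ge1$ and $T\ge T_0$ there is an environment in which, under a constant policy, every binariser and every $(\overline{\mathcal F}_t)$-adapted process $Y$ satisfy $\|V-Y\|_p\ge c_p\rho'_p$.*

The proof is in Appendix A.4. Part (b) covers the value function of any binary environment evaluated at $\langle h_{1:t}\rangle$, whether or not that environment is induced by the binariser.

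## 7. Discussion and Future Work

The guarantees on values are averages over time and histories. This is necessary, since the first environment of Appendix A.1 forces constant error at $t=1$.

The results concern representation, and we make no claim of computational efficiency. The binariser needs posterior probabilities of returns, and it needs a fixed point when the policy reacts to its bits. Efficient versions for structured environments remain open, as do the optimal constants.

## 8. Conclusion

One reward bit per step suffices to approximate values and return distributions in arbitrary environments under arbitrary policies. The optimal root-mean-square error has order $T^{-1/3}$, or $\sqrt{\ln\ln T/T}$ after a fixed rescaling.

## Appendix A.

### A.1 Proof of Theorem 4

Label three reward values by $-1,0,1$. All the hard environments here and in Appendix A.4 ignore actions and have the following form. Each reward up to step $T$ is independent of the earlier percepts. The first $T$ percepts determine a number $M\in[0,1]$, and later rewards are conditionally independent Bernoulli$(M)$ variables. Observations are constant unless specified. Under a constant policy,
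$$V_t=\alpha_t+\gamma^{(T-t)_+}M_t,\qquad M_t=\mathbb E[M\mid h_{1:t}],\tag{2}$$
with $\alpha_t$ deterministic. The coefficient of $M_t$ is at least $1/4$.

For each $\lambda\in[0,1]$ we construct an environment with defect at most $C_p\lambda\rho_p$ and unavoidable error at least $c_p\lambda\rho_p$. Taking $\lambda=\min\{1,\sigma/(C_p\rho_p)\}$ then proves the theorem.

**The case $p>3$.** Let $r_1$ have a uniform label $X$, let $r_2=\dots=r_T=0$, and put $M=(1+\lambda X)/2$. The observations $o_2o_3$ spell out $X$. Only $t=1,2$ contribute to the defect, which is at most $2\lambda T^{-1/p}$.

The three equally likely values of $V_1$ are at least $\lambda/8$ apart. Any function $Y_1$ of $\langle h_{1:1}\rangle$ takes at most two values, so $|V_1-Y_1|\ge\lambda/16$ with probability at least $1/3$. Thus, for every $p\ge1$ and every $(\overline{\mathcal F}_t)$-adapted $Y$,
$$\|V-Y\|_p\ge c\lambda T^{-1/p}.\tag{3}$$

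**The case $p\le3$.** Put $m=\lfloor T^{1/3}\rfloor$, $J=10\lfloor T/(60m)\rfloor$ and $N=Jm$. For large $T$ we have $T/7\le N\le T/6$.

The first $N$ rewards have independent uniform labels $X_1,\dots,X_N$, divided into $J$ groups $X^{(1)},\dots,X^{(J)}$ of size $m$. The other rewards up to step $T$ are zero. Between times $1.1N$ and $5.1N$ there are $J$ rounds of $4m$ steps. Round $w$ has three parts:

1. For $m$ steps, the observations show fresh fair signs $\omega_i$, one for each index $i$ in group $w$.
2. For $m$ *waiting* steps, the observation is constant.
3. For $2m$ steps, the observations spell out $X^{(w)}$.

Let $U_w=\sum_{i\text{ in group }w}\omega_iX_i$. Call round $w$ *live* if $|U_1+\dots+U_v|\le100\sqrt N$ for all $v<w$. Set
$$M=\frac12+\frac{\lambda}{400\sqrt N}\sum_{w\text{ live}}U_w.$$
The sum has absolute value at most $100\sqrt N+m$, so $M\in[0,1]$. By Kolmogorov's inequality, all rounds are live with probability at least $1-10^{-4}$.

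The martingale $M_t$ is given by the same formula restricted to the signs already shown. The observations determine all its terms outside the current round. Khintchine's inequality and the contraction property of conditional expectation therefore bound the defect by $C_p\lambda\sqrt{m/N}\le C_p\lambda T^{-1/3}$.

Fix a binariser and let $\varepsilon=\|V-\overline V\|_1$. We show that $\varepsilon\ge c\lambda T^{-1/3}$. We may assume $\varepsilon\le10^{-8}T^{-1/3}$.

*Step 1: few ones are sent.* Choose times $s\in[N,1.1N)$ and $s'\in[5.1N,5.2N)$ at which the expected absolute error is at most $70\varepsilon$. The rewards between them vanish, so $\mathbb EV_s=\gamma^{s'-s}\mathbb EV_{s'}$. By (1),
$$\frac1{8T}\sum_{s<t\le s'}\mathbb Eb_t\le\mathbb E\overline V_s-\gamma^{s'-s}\mathbb E\overline V_{s'}\le140\varepsilon.$$
Since $J\ge T^{2/3}/7$, this gives
$$\sum_{s<t\le s'}\mathbb Eb_t\le10^{-4}J.\tag{4}$$

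*Step 2: the labels remain uncertain.* We use an entropy argument familiar from random access codes [ANTV02]. Measure entropy in bits and let $H_2$ be the binary entropy function. By (4) and concavity,
$$H(b_{1:s'})\le1.1N+TH_2(J/T)=1.1N+o(N).$$
The signs $\omega$ are independent of $X$, so for large $T$
$$H(X\mid\omega,b_{1:s'})\ge N\log_23-H(b_{1:s'})\ge0.4N.$$
Let $\mathcal E_w$ be generated by the binarised history at the start of round $w$. That history is determined by $\omega$, $b_{1:s'}$ and the earlier groups. The chain rule therefore gives $\sum_wH(X^{(w)}\mid\mathcal E_w)\ge0.4N$.

Draw a copy $X'^{(w)}$ from the law of $X^{(w)}$ given $\mathcal E_w$, conditionally independently of the rest of the interaction. Put $d_i=\mathbb P(X_i\ne X'_i)$. For $i$ in group $w$, Fano's inequality gives $H(X_i\mid\mathcal E_w)\le H_2(d_i)+d_i$. The average $d$ of the $d_i$ thus satisfies $H_2(d)+d\ge0.4$, whence $d\ge1/20$. Averaged over $w$, the two copies consequently differ in at least $m/40$ places with probability at least $1/40$.

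*Step 3: silent rounds have large error.* Define $U'_w$ using $X'^{(w)}$ and the same signs. These signs are independent of $(\mathcal E_w,X^{(w)},X'^{(w)})$. Given the two copies, $U_w-U'_w$ is a Rademacher sum, whose fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its square is at least half its variance with probability at least $1/12$. Hence the numbers
$$q_w=\tfrac12\,\mathbb P(|U_w-U'_w|\ge\sqrt m/9)$$
have average at least $1/960$. If $g$ is determined by $\mathcal E_w$ and the signs of round $w$, then $(g,U_w)$ and $(g,U'_w)$ have the same law. The triangle inequality gives
$$\mathbb P(|U_w-g|\ge\sqrt m/18)\ge q_w.\tag{5}$$

Fix a waiting time $t$ of round $w$. If all bits of the round so far are zero, $\overline V_t$ agrees with a variable determined by $\mathcal E_w$ and the signs of the round. If the round is live, (2) writes $V_t$ as an $\mathcal E_w$-measurable term plus $\gamma^{T-t}\lambda U_w/(400\sqrt N)$. By (5), we have $|V_t-\overline V_t|\ge c\lambda\sqrt{m/N}$ with probability at least
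$$q_w-10^{-4}-\mathbb E[\text{number of ones in round }w].$$
By (4), these lower bounds have average at least $1/2000$. There are $N\ge T/7$ waiting times, so $\varepsilon\ge c\lambda T^{-1/3}$. ■

### A.2 Proof of Theorem 5

**A scalar tracker.** A sender receives $y_1,y_2,\ldots\in[0,1]$ and emits one symbol from $\{\square,0,1\}$ per turn, where $\square$ is called a blank. The receiver's estimate before turn $i$ is $z_i$, with $z_1=0$. Fix a threshold $\delta=2^{-K}$ with $K\ge0$ an integer.

A message encodes a sign and a scale $k\in\{1,\dots,K\}$. It consists of a blank, a sign bit, two selector bits, and the shortest of three descriptions: $k$ in unary, $K-k+1$ in unary, or $k-1$ in fixed-length binary. This is a prefix code with lengths
$$\ell(k)=4+\min\{k,\ K-k+1,\ \lceil\log_2K\rceil\}.$$
At turn $i$ the sender acts as follows.

- If an unfinished message was opened with error $e$, and $|y_i-z_i|\le2|e|$, it sends the next symbol of that message.
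- Otherwise it abandons any unfinished message and sends a blank. If $e=y_i-z_i$ satisfies $|e|>\delta$, this blank opens a message for the sign of $e$ and the scale $k$ with $2^{-k}<|e|\le2^{1-k}$.

The receiver clears its buffer at each blank. On completing a message it moves its estimate by $2^{-k}$ in the indicated direction. The new estimate lies between the old one and an input, so it stays in $[0,1]$. For $\delta=1$ only blanks are sent.

Let $\Lambda_p(\delta)$ equal $\delta^{p-2}$ for $p<2$, $\ \log_2(2+\log_2(1/\delta))$ for $p=2$, and $1$ for $p>2$. It is nonincreasing in $\delta$.

**Lemma 10** *Consider finitely many turns, with messages opened at $\tau_1<\tau_2<\cdots$. Put $d_1=y_{\tau_1}$, $d_i=y_{\tau_i}-y_{\tau_{i-1}}$ for $i\ge2$, and $Q=\sum_id_i^2$. Then at most $80Q/\delta^2$ non-blank symbols are sent, and*
$$\sum_i(|y_i-z_i|-\delta)_+^p\le C_p\Lambda_p(\delta)Q.$$

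**Proof** Let $e_i$ and $k_i$ be the opening error and scale of message $i$. If it is completed, then $|e_{i+1}|\le|e_i|/2+|d_{i+1}|$. If it is abandoned, the next message opens at once, and $2|e_i|<|e_{i+1}|\le|e_i|+|d_{i+1}|$. In both cases $|e_{i+1}|\le|e_i|/2+2|d_{i+1}|$. Since $e_1=d_1$, the triangle inequality in $\ell^2$ gives $\sum e_i^2\le16Q$.

For the first claim, $\ell(k_i)\le e_i^2\,4^{k_i}(5+K-k_i)\le5e_i^2/\delta^2$.

For the second, the error is at most $2|e_i|$ during message $i$ and at most $\delta$ outside messages. Moreover $\ell(k_i)|e_i|^{p-2}\le C_p\Lambda_p(\delta)$. This follows from the first, second and third terms of the minimum for $p>2$, $p<2$ and $p=2$, respectively. ■

**The binariser.** *Frame* $n\ge0$ consists of steps $3n+1,3n+2,3n+3$ and is prepared at time $3n$. A *block* consists of $T$ frames and covers the times $s\le t<s+3T$, where $s$ is a multiple of $3T$. Its target is
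$$Z=(1-\gamma)\sum_{i=1}^{T^2}\gamma^{i-1}r_{s+i}\in[0,1),\qquad |Z-G_s|\le e^{-T/2}\le1/T.$$

Let $\mathcal I_j$ be the partition of $[0,1)$ into $2^j$ half-open dyadic intervals, and put $L_j=2^{\lceil5j/4\rceil+3}$. Since $\sum_{j\ge1}2^j/L_j<1$, Kraft's inequality gives a prefix code assigning a word of length $\log_2L_j$ to each $I\in\mathcal I_j$, $j\ge1$. Reading these words as low-order binary digits assigns disjoint residue classes of frame numbers to the intervals. Thus each $I\in\mathcal I_j$ *owns* one frame in every $L_j$. It has its own tracker, which takes a turn whenever such a frame is prepared. Unowned frames carry blanks.

Blocks are divided into *runs* of consecutive frames, by a rule depending only on earlier symbols that we specify at the end. Each run has a precision $\varepsilon\in[1/T,1]$, which is a power of $1/2$. At its start all trackers are reset, with thresholds
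$$\delta_j=\min\{1,2^{\lceil j/4\rceil}\varepsilon\}\qquad(I\in\mathcal I_j).$$

The *extended history* at time $t$ consists of $h_{1:t}$, $b_{1:t}$ and the tracker inputs drawn at times before $t$. Let $\mathcal G_t$ be the $\sigma$-field it generates. Inputs come from a function $f$ from extended histories to $[0,1]$. At a turn at time $\theta$, the input $y_\theta$ equals $i/T$ with probability $(1-|Tf-i|)_+$, for $0\le i\le T$.

Payment uses sigma-delta rounding. With $S_t=r_1+\dots+r_t$, put $\phi_0=0$ and
$$\phi_n=\lfloor S_{3n}/3\rfloor-\lfloor S_{3n-3}/3\rfloor\in\{0,1\}.$$
Frame $n$ outputs $000$, $010$ or $001$ for the symbols $\square$, $0$ or $1$, with all three bits complemented if $\phi_n=1$. The six words are distinct. The bits therefore determine the symbols, runs and receivers' estimates.

Put $x^I_t=\mathbb P(Z\in I\mid\mathcal G_t)^{1/2}$. These quantities depend on $f$, because the policy may react to the bits.

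**Lemma 11** *There is an $f$ such that $|y_\theta-x^I_\theta|\le1/T$ almost surely at every turn $\theta$ of every interval $I$.*

**Proof** The extended histories at which a turn occurs form a countable set $E$. For $f\in[0,1]^E$ and $e\in E$, run the interaction forward from $e$ using $f$. Let $\Phi(f)(e)$ be the square root of the probability that the current target lies in the interval owning the current frame.

The target depends on finitely many steps, and the rounding probabilities are continuous in $f$. Hence $\Phi$ is continuous in the product topology. By the Schauder–Tychonoff theorem, this self-map of the compact convex set $[0,1]^E$ has a fixed point. There $f=x^I_\theta$ almost surely, and rounding changes $f$ by at most $1/T$. ■

Fix such an $f$. Let $\hat x_t^I$ be the receiver's estimate just before the latest turn $\theta\le t$ of $I$ in the current run, or zero if there is no such turn. It is $\overline{\mathcal F}_t$-measurable. Define
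$$D_t=\sum_{j\ge1}2^{-j}\Big(\sum_{I\in\mathcal I_j}(x_t^I-\hat x_t^I)^2\Big)^{1/2}\le3.$$

**Lemma 12** *Conditionally on the extended history at its start, a run of precision $\varepsilon$ sends at most $C\varepsilon^{-2}$ non-blank symbols in expectation, and for $p\ge3/2$ it satisfies*
$$\mathbb E\sum_{t\text{ in the run}}D_t^p\le C_p\big(T\varepsilon^p+\Lambda_p(\varepsilon)\big).$$

**Proof** All probabilities are conditional on the start $t_0$ of the run. Put $q_I=\mathbb P(Z\in I)$ and $H_I=q_I(1+\ln(1/q_I))$. The entropy bound gives $\sum_{I\in\mathcal I_j}H_I\le2j$. Fix $I\in\mathcal I_j$ and drop the superscript.

*Quadratic variation.* For bounded stopping times $t_0\le\tau_1\le\dots\le\tau_n$,
$$\mathbb E\Big[x_{\tau_1}^2+\sum_{i\ge2}(x_{\tau_i}-x_{\tau_{i-1}})^2\Big]\le H_I.\tag{6}$$
Indeed, $x_t^2$ is a $[0,1]$-valued martingale with mean $q_I$. Apply $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ with $a=x_{\tau_i}^2$ and $b=x_{\tau_{i-1}}^2$. By optional stopping, the right side has expectation $\mathbb E[a\ln a-b\ln b]$. These terms telescope. Their total is at most $-q_I\ln q_I$, by Jensen's inequality and because $a\ln a\le0$.

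*Messages.* Whether a message opens at time $\theta$ is known at time $\theta+1$. We can therefore apply (6) to the opening times plus one, replacing nonexistent times by the end of the block. Write $y_\theta=x_{\theta+1}+g_\theta$, and let $n_I$ be the number of frames of the block owned by $I$. Lemma 11 and (6) give $\mathbb E\sum_\theta g_\theta^2\le2H_I+2n_I/T^2$. The quantity $Q_I$ of Lemma 10 thus satisfies
$$\mathbb EQ_I\le2H_I+8\,\mathbb E\sum_\theta g_\theta^2\le18H_I+16n_I/T^2.$$
Since $\sum_In_I\le T$, we obtain $\sum_{I\in\mathcal I_j}\mathbb EQ_I\le Cj$. Only levels with $\delta_j<1$ send messages. By Lemma 10, the expected number of non-blank symbols is at most $C\varepsilon^{-2}\sum_jj2^{-j/2}$.

*Errors.* Put $v_t^I=(|x_t-\hat x_t|-3\delta_j)_+$. Let $\theta=\theta(t)$ be the latest turn, with the convention $x_\theta=y_\theta=0$ before the first turn. As $1/T\le\delta_j$,
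$$v_t^I\le(|x_t-x_\theta|-\delta_j)_++(|y_\theta-\hat x_t|-\delta_j)_+.$$
Turns are $3L_j$ steps apart. Applying (6) separately for each offset $t-\theta$, and using $\mathbb Ex_t^2=q_I$ before the first turn, gives $\mathbb E\sum_t(x_t-x_\theta)^2\le6L_jH_I$. We bound the first term above using $(a-\delta)_+^p\le\Lambda_p(\delta)a^2$ for $a\in[0,1]$, and the second using Lemma 10. This yields
$$\mathbb E\sum_t\sum_{I\in\mathcal I_j}(v_t^I)^p\le C_p\,jL_j\Lambda_p(\varepsilon).$$
Comparing norms on $\mathbb R^{2^j}$,
$$D_t\le3\sum_j2^{-j/2}\delta_j+\sum_j2^{-j+j(1/2-1/p)_+}\Big(\sum_{I\in\mathcal I_j}(v_t^I)^p\Big)^{1/p}.$$
The first sum is at most $C\varepsilon$. Minkowski's inequality now gives
$$\Big(\mathbb E\sum_tD_t^p\Big)^{1/p}\le C\varepsilon T^{1/p}+C_p\Lambda_p(\varepsilon)^{1/p}\sum_jj^{1/p}2^{\kappa j},$$
where $\kappa=-1+(1/2-1/p)_++5/(4p)\le-1/6$. The series converges. ■

**Lemma 13** *Let $\widetilde G$ be $\overline G$ or $3\overline G-1$. If $|\widetilde G_t-G_t|\le\eta$ always, where $\eta\ge1/T$, then*
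$$\mathsf W\big(\mathrm{Law}(G_t\mid\mathcal F_t),\mathrm{Law}(\widetilde G_t\mid\overline{\mathcal F}_t)\big)\le C\big(\eta+\mathbb E[D_t\mid\mathcal F_t]+\mathbb E[D_t\mid\overline{\mathcal F}_t]\big).$$

**Proof** Approximate a 1-Lipschitz function by its values at the left endpoints of the intervals in $\mathcal I_j$. The approximations at levels $j-1$ and $j$ differ by at most $2^{-j}$. This gives the standard dyadic bound (compare [WB19]), to which we apply Cauchy–Schwarz:
$$\mathsf W(\nu,\nu')\le\sum_j2^{-j}\sum_{I\in\mathcal I_j}|\nu(I)-\nu'(I)|\le2\sum_j2^{-j}\Big(\sum_{I\in\mathcal I_j}\big(\sqrt{\nu(I)}-\sqrt{\nu'(I)}\big)^2\Big)^{1/2}.$$
Two atoms of $\mathcal G_t$ within one atom of $\overline{\mathcal F}_t$ share the estimates $\hat x_t^I$. Their conditional laws of $Z$ are therefore at distance at most twice the sum of their values of $D_t$. By joint convexity of $\mathsf W$,
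$$\mathsf W\big(\mathrm{Law}(Z\mid\mathcal F_t),\mathrm{Law}(Z\mid\overline{\mathcal F}_t)\big)\le2\mathbb E[D_t\mid\mathcal F_t]+2\mathbb E[D_t\mid\overline{\mathcal F}_t].$$
Let $s$ be the start of the block. Then $\widetilde G_t=A(\widetilde G_s)$ for an $\overline{\mathcal F}_t$-measurable affine map $A$ of slope $\gamma^{s-t}\le64$. Since $|\widetilde G_s-Z|\le2\eta$, both $G_t$ and $\widetilde G_t$ are within $129\eta$ of $A(Z)$. The claim follows. ■

**Proof of Theorem 5.** Put $K=\lceil\frac13\log_2T\rceil$. In each block, run $u=0,1,\dots,K$ has precision $2^{u-K}$. It ends after its $2^{2K-u}$-th non-blank symbol, or at the end of the block if that comes first. Run $K$ sends only blanks, so the runs cover the block. Each block contains at most $2^{2K+1}\le8T^{2/3}$ non-blank frames.

(a) Let $b^0_t=\phi_n$ for the steps $t$ of frame $n$. By telescoping, $|\sum_{i\le t}(b_i^0-r_i)|\le9$ for every $t$. Summation by parts shows that the returns of $b^0$ and $r$ differ by at most $18/T$. The sequences $b$ and $b^0$ differ in one position per non-blank frame. Summing over blocks with (1), their returns differ by at most $CT^{-1/3}$.

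(b) It suffices to treat $p\ge3$. By Lemma 12 and Markov's inequality, run $u$ exhausts its allowance with conditional probability at most $C4^{K-u}/2^{2K-u}=C2^{-u}$. Given $\mathcal G_s$, run $u$ is thus reached with probability at most $C^u2^{-u(u-1)/2}$. Since $T2^{-Kp}\le1$, Lemma 12 gives
$$\mathbb E\Big[\sum_{t=s}^{s+3T-1}D_t^p\ \Big|\ \mathcal G_s\Big]\le C_p\sum_{u\ge0}C^u2^{-u(u-1)/2}(2^{up}+1)\le C_p.\tag{7}$$
A window of length $T$ meets at most two blocks, so $\|D\|_p\le C_pT^{-1/p}$. Part (a) and Lemma 13 give (b).

For a finite horizon, omit the terms beyond it from $G_t$, $\overline G_t$ and $Z$. The summation by parts and the affine relation in Lemma 13 remain valid, and nothing else changes. ■

### A.3 Proof of Theorem 8

Apply the construction of Appendix A.2 to the mixture environment and the mixture policy. The probability of an extended history is a product of an environment factor, a policy factor and a binariser factor. The resulting law is therefore $\mathbb P=\sum_{\mu,\pi}w(\mu)w(\pi)\mathbb P_{\mu,\pi}$, and the true law $\mathbb P'=\mathbb P_{\mu,\pi}$ satisfies $\mathbb P'\ll\mathbb P$. Theorem 5(a) holds for every realisation.

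Let $\Delta_t$ be the total variation distance between $\mathbb P(\cdot\mid\mathcal G_t)$ and $\mathbb P'(\cdot\mid\mathcal G_t)$. Merging and bounded convergence give $\mathbb E'\Delta_t\to0$. It suffices to treat $p\ge3$. By (7) and $D_t\le3$, a block starting at $s$ satisfies
$$\mathbb E'\sum_{t=s}^{s+3T-1}D_t^p\le C_p+3^{p+1}T\,\mathbb E'\Delta_s=C_p+o(1).$$
Define $D'_t$ like $D_t$, with the same estimates but with posteriors under $\mathbb P'$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $|D'_t-D_t|\le\sqrt{2\Delta_t}$. The proof of Lemma 13 applies under $\mathbb P'$ with $D'_t$ in place of $D_t$, which proves the first claim.

For the second, apply merging to the binarised history. The two conditional laws of $\overline G_t\in[0,1]$ merge in total variation, and hence in $\mathsf W$. The triangle inequality and bounded convergence finish the proof. ■

### A.4 Proof of Theorem 9

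**(a)** Make two changes to the construction of Appendix A.2. Encode the blank by $100$, and use one run per block with precision $\varepsilon=2^{-\lceil\frac12\log_2T\rceil}$. The six words remain distinct, and frame $n$ now contains exactly $1+\phi_n$ ones. The partial sums of $3b_t-1-r_t$ are thus bounded by an absolute constant. Summation by parts gives $|3\overline G_t-1-G_t|\le C/T$.

For $p\ge3/2$, Lemma 12 gives $\|D\|_p^p\le C_p(\varepsilon^p+\Lambda_p(\varepsilon)/T)\le C_p(\rho'_p)^p$, and Lemma 13 applies. Smaller $p$ follow by monotonicity.

**(b)** For $p>2$, use (3) with $\lambda=1$. In the other two cases we use (2), and give the first $T$ rewards independent uniform labels.

*The case $p<2$.* Let $S_t$ be the sum of the first $t$ labels, stopped when its absolute value first exceeds $2\sqrt T$. Put $M=1/2+S_T/(6\sqrt T)\in[0,1]$. By Kolmogorov's inequality, the walk stops with probability at most $1/4$.

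Condition on $\mathcal F_{t-1}$ with the walk not yet stopped. Then $V_t$ is uniform on three values at least $1/(24\sqrt T)$ apart, whereas $Y_t$ takes at most two values. So $\mathbb E|V_t-Y_t|\ge cT^{-1/2}$ for $1\le t<T$.

*The case $p=2$.* Let $n$ be the largest integer with $16^{9^n}\le\sqrt T$, and put $J=\lfloor(T-1)/(3n)\rfloor$. For large $T$ we have $n\ge c\ln\ln T$ and $J\ge\sqrt T$.

Use $J$ rounds of $3n$ steps. The first $2n$ labels of a round select $k$ uniformly from $\{1,\dots,9^n\}$. The next observation $o\in\{0,1\}$ equals 1 with probability
$$q_k=\frac{16^k}{64J}\le\frac1{64}.$$
Start a martingale at $1/2$. At this observation add $4^{-k}(o-q_k)$ to it, unless it has already left $[1/4,3/4]$. Let $M\in[0,1]$ be its final value. Each round adds variance at most $1/(64J)$, so the martingale leaves that interval with probability at most $1/4$.

Fix one of the last $n$ times $t$ of a round. Condition on the history and bits before the round, with the martingale still active. On the event $o=1$, the variable $Y_t$ has at most $2^{3n}=8^n$ possible values. Through (2), each corresponds to a guess of the increment.

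The open intervals of radius $4^{-k}/4$ about $4^{-k}(1-q_k)$ are pairwise disjoint. At least $9^n-8^n\ge9^{n-1}$ of them contain no guess. Each such $k$ contributes at least
$$9^{-n}q_k(4^{-k}/16)^2=\frac{9^{-n}}{2^{14}J}$$
to the conditional mean squared error. Hence $\mathbb E(V_t-Y_t)^2\ge c/J$ at each of $nJ$ times below $T$, and
$$\|V-Y\|_2^2\ge cn/T\ge c\ln\ln T/T.\qquad■$$
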